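# On the existence of stochastic approximation procedures under anisotropic noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The output of a stochastic system obeys $dy=f(t,x)\,dt+G\,db$, where the unknown time-varying function $f$ is Lipschitz in $x$ and points away from its root $\alpha\in R^N$. We ask for which noise matrices $G$ some closed loop drives the input $x$ to $\alpha$ for every such $f$. Suppose the noise covariance and its inverse are locally bounded. For non-random $G$ it is necessary that $\int|G^Te|^{-2}dt$ diverge in every direction $e$. Call an interval on which this integral gains one unit in every direction a round. We prove that the condition is also sufficient, even for random $G$, if the condition number of $G$ in the $k$-th round has a known bound $\exp(o(\sqrt k))$. It is not sufficient under a bound $\exp(O(k\log k))$. For noise with amplitudes $t^{a_1}\ge t^{a_2}\ge\cdots$, $a_1\ge0$, whose strongest axis rotates steadily, the root can be found if $a_1+a_2<1$ and cannot be found if $a_1+a_2>1$. Robbins–Monro loops with non-random scalar gain fail as soon as $a_1>1/2$.

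*Key words:* Stochastic approximation, Ito integrals, anisotropic noise, exponential weights.

## 1. Introduction

Stochastic approximation, begun by Robbins and Monro [11], steers the input of a noisy system to a zero of its unknown response. Continuous-time versions go back to Driml and Nedoma [2], and Ito and semimartingale noise are treated in refs. 8 and 10. Sen and Athreya [12] allowed an arbitrary random noise matrix $G$ and a time-varying response $f$ whose Lipschitz constant may grow at any speed. They proved that the loop $dx=-g\,dy$ converges if $\int g=\infty$ and $\int g^2E\|G\|^2<\infty$. These conditions force $\int\|G\|^{-2}dt=\infty$. Necessary and sufficient noise conditions are known for the Robbins–Monro recursion itself (*see* ref. 14), but they do not say when some other loop would succeed.

Here we study that question for the class of functions in ref. 12. The relevant quantity turns out to be the noise $|G^Te|$ along each fixed direction $e$, rather than the total noise $\|G\|$. Under a growth restriction on the condition number, and for non-random nondegenerate noise, the root can be found exactly when $\int|G^Te|^{-2}dt=\infty$ for every $e$. We also show that some such restriction is needed. It plays a part like that of the condition $\log\lambda_{\max}=o(\lambda_{\min})$ of Lai and Wei [7], who treat linear regression with known regressors.

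The obvious way to use quiet directions is to multiply $dy$ by $(GG^T)^{-1}$. But $f$ may have an arbitrarily large component perpendicular to $x-\alpha$, so this in general destroys the only sign information we have. We use a nonlinear loop instead. It keeps weights on candidate roots, selects two groups of candidates joined along a currently quiet direction, and holds the input at a barycentre of the two groups. At the barycentre the unknown $f$ cancels exactly from the equation for the total weight.

Several ingredients are borrowed. Weights on candidate roots are used in probabilistic bisection (*see* ref. 4). Updating only some of the weights comes from ref. 5, and cancellation at a tilted barycentre appears in ref. 13. Estimation by pairwise comparisons follows Le Cam and Birgé [1], and the backtracking follows ref. 3. Our greedy selection resembles the slab covering argument of Kupavskii and Pach [6].

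## 2. The problem and results

Let $N\ge2$. We write $|\cdot|$ for the Euclidean norm and $\|A\|^2=\mathrm{Tr}(AA^T)$. The letter $e$ always denotes a unit vector. A Borel function $f:[0,\infty)\times R^N\to R^N$ is *admissible*, with root $\alpha$, if it satisfies the conditions of ref. 12:

$$\sup_{t\le T}|f(t,x)-f(t,x')|\le K_T|x-x'|\quad\text{with }K_T<\infty\text{ for each }T,\tag{1}$$

$$f(t,\alpha)=0\quad\text{for all }t,\tag{2}$$

$$\inf\{(x-\alpha)^Tf(t,x):\ t\ge0,\ \varepsilon\le|x-\alpha|\le1/\varepsilon\}>0\quad\text{for each }\varepsilon\in(0,1).\tag{3}$$

Neither $\alpha$ nor the constants in (1) and (3) are known. An input $x$ produces the output

$$dy(t)=f(t,x(t))\,dt+G(t)\,db(t),\qquad y(0)=0.\tag{4}$$

Here $b$ is an $M$-dimensional Wiener process for a filtration $\{\mathcal F_t\}$ satisfying the usual conditions. The $N\times M$ matrix $G$ is progressively measurable, with $\int_0^T\|G\|^2dt<\infty$ almost surely for each $T$.

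Put $\Sigma=GG^T$, and let $s_1^2\ge\dots\ge s_N^2$ be its eigenvalues. We call $G$ *regular* if $\Sigma$ and $\Sigma^{-1}$ are almost surely bounded on bounded time intervals. The matrix $\Sigma(t)$ is observable, since for almost every $t$ it is the left derivative of the quadratic variation of $y$.

A *procedure* is a non-anticipating measurable rule $x(t)=X(t,y)$, with locally bounded paths, which does not depend on $f$. It may involve Ito integrals with respect to $y$. We say that *the root can be found* if there is a procedure for which, whatever the admissible $f$, the loop (4) has a solution and $x(t)\to\alpha$ almost surely.

Theorem 1 supplies a procedure for general noise, and Theorem 2 turns it into a criterion. Theorem 3 limits how far either can be improved.

A *level* is a positive process $\kappa(t)$, given as a known Borel function of $(t,\Sigma(t))$, with $\kappa^{-2}$ almost surely locally integrable. For each $n\ge1$ let $\mathcal K_n$ be a finite nonempty family of levels. Put $\tau_0=0$ and

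$$\omega_n(t,e)=\frac1{|\mathcal K_n|}\sum_{\kappa\in\mathcal K_n}\frac{1\{|G(t)^Te|\le\kappa(t)\}}{\kappa(t)^2},\qquad
\tau_n=\inf\Big\{t:\ \inf_e\int_{\tau_{n-1}}^t\omega_n(s,e)\,ds\ge1\Big\}.\tag{5}$$

We call $[\tau_{n-1},\tau_n)$ the $n$-th *sweep*. It ends when every direction has been quiet for long enough. Different directions may be quiet at different times.

**Theorem 1:** Let $1/2\ge r_1\ge r_2\ge\dots>0$ be constants. Suppose that almost surely $\tau_n\to\infty$ and

$$\kappa(t)\ge r_n\|G(t)\|\quad\text{for }\kappa\in\mathcal K_n,\ \tau_{n-1}\le t<\tau_n.\tag{6}$$

Suppose also that

$$\liminf_{n\to\infty}n^{-1}\log(1/r_n)=0.\tag{7}$$

Then there is a procedure, depending only on $N$, $\{\mathcal K_n\}$ and $\{r_n\}$, with the following property. For every admissible $f$ the loop has a solution whose input is adapted to the output, and $x(t)\to\alpha$ almost surely on the event that all $\tau_n$ are finite.

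*Remark:* This covers the noise allowed in ref. 12. Given the locally square integrable gain $g$ of that paper, take the single level $\kappa^2=\|G\|^2+\exp(-t)/(1+g^2)$ and $r_n=1/2$. Then $\int g^2\kappa^2<\infty$ and $\int g=\infty$, so $\int\kappa^{-2}=\infty$ and all sweeps end.

For regular $G$ consider the condition

$$\int_0^\infty\frac{dt}{|G(t)^Te|^2}=\infty\quad\text{for every }e.\tag{8}$$

Let $T_0=0$, and let $T_k$ be the first $t$ with $\min_e\int_{T_{k-1}}^t|G^Te|^{-2}ds\ge1$. The interval $[T_{k-1},T_k]$ is the $k$-th *round*. By compactness of the sphere, (8) holds if and only if all $T_k$ are finite.

**Theorem 2:** Let $G$ be regular.

(i) If $G$ is non-random and the root can be found, then (8) holds.

(ii) Let $G$ be random or not. Suppose there are constants $2\le\chi_1\le\chi_2\le\cdots$ such that, almost surely,

$$s_1/s_N\le\chi_k\ \text{ on }[0,T_k]\text{ whenever }T_k<\infty,\qquad\log\chi_k=o(\sqrt k).\tag{9}$$

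Then there is a procedure for which, for every admissible $f$, $x(t)\to\alpha$ almost surely on the event (8).

In particular, for non-random regular $G$ satisfying (9), the root can be found if and only if (8) holds.

**Theorem 3:** For each $N\ge2$ there is a non-random regular $G$ for which the root cannot be found, although both of the following hold.

(i) Condition (8) holds, and so does (9) with $O(k\log k)$ in place of $o(\sqrt k)$.

(ii) For the single level $\kappa=2$, all sweeps end, $\tau_n\to\infty$, and (6) holds with $\log(1/r_n)=O(n\log n)$.

Thus (7) is sharp up to a factor $\log n$.

To state the result for rotating noise, let $u(t)$ be a unit eigenvector of $\Sigma(t)$ for $s_1(t)^2$. We say that a non-random $G$ *rotates* if:

- $u$ is Lipschitz;
- for every $e$, the function $u(t)^Te$ has a zero in every closed interval of length one;
- $s_1\ge1$, and for some $C$ we have $s_i(t')\le Cs_i(t)$ whenever $|t-t'|\le1$, $i=1,2$.

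The first two requirements are met, for instance, by $u(t)=(\cos\pi t,\sin\pi t,0,\dots,0)$.

**Theorem 4:** Let $G$ be non-random and locally bounded.

(i) If $G$ rotates, the root can be found provided that

$$\limsup_{T\to\infty}\ \frac1{\log(2+\sup_{t\le T}s_1(t))}\int_0^T\frac{dt}{1+s_1s_2}=\infty.\tag{10}$$

(ii) If $G$ is regular and $\int_0^\infty(1+\log(s_2/s_N))(s_1s_2)^{-1}dt<\infty$, the root cannot be found.

(iii) If $\int_0^\infty s_1^{-2}dt<\infty$, every loop $dx=-g\,dy$ with non-random $x(0)$ and non-random, locally square integrable scalar gain $g$ fails for $f=x-\alpha$, $\alpha\ne x(0)$.

*Remark:* Taking $s_i=(1+t)^{a_i}$ gives the thresholds in the abstract. With unit background noise and one rotating disturbance, (10) allows a disturbance of amplitude $o(t)$, while the scalar-gain loop fails at amplitude $t^a$ for every $a>1/2$. For rotating noise of rank one, (10) allows amplitude $\exp(o(t))$.

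## 3. Proofs

(*a*) *Proof of Theorem* 1: The procedure is assembled from comparisons between two balls.

**Proposition 1:** Let $z\ne z'$ be points of $R^N$ and $D=|z-z'|$. Let $\theta,r,\delta\in(0,1/2]$ and $\eta\in(0,1]$. Put $\rho=\theta D/8$ and $p=(1-\theta)z+\theta z'$. Consider $n$ consecutive sweeps whose levels are at least $r\|G\|$, where

$$n\ge C_N\,\eta^{-2}\log\frac1{r\eta\delta}\tag{11}$$

and $C_N$ depends only on $N$. There is a loop on these sweeps, adapted to the output and not depending on $f$, which keeps $|x-p|\le2\rho$ and finally discards exactly one of $z,z'$.

Suppose that one of these two points is within $\rho$ of $\alpha$ and that

$$(x-\alpha)^Tf(t,x)\ge3\eta D\quad\text{for all }t\text{ and all }x\text{ with }|x-p|\le2\rho.\tag{12}$$

Then, conditionally on the past at the start, the probability that the sweeps end and this point is discarded is at most $\delta$.

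The proposition is proved in (*e*) below. Call a comparison *sound* if the suppositions of its second paragraph hold. Since $|p-z|=8\rho$, its inputs lie within $10\rho$ of $z$.

By (7), after any sweep $n_0$ there is an $n_1$ such that $n=n_1-n_0$ satisfies (11) with $r=r_{n_1}$. So comparisons with any parameters can be carried out one after another.

The procedure keeps an integer $R$, a depth $j$, and a list of centres $z_1,\dots,z_j$. Initially $R=1$ and $j=0$. The *search ball* is $B(0,R)$ if $j=0$, and $B(z_j,2^{-j})$ otherwise. Stage $k=1,2,\dots$ runs as follows.

Put $\rho=2^{-j}/64$, and choose a finite $\rho$-net of the union of the search ball and $B(0,k)$. The net points within $\rho$ of the search ball are the *candidates*. Compare each candidate $z$ with every net point $z'$ at distance $D\ge16\rho$, using

$$\theta=8\rho/D,\qquad\eta=\min(1,1/(3kD)),$$

and values of $\delta$ whose sum over the stage is at most $2^{-k}$. A candidate *passes* if it is discarded in none of the comparisons in which it plays the part of $z$.

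If some candidate passes, append one such candidate as $z_{j+1}$ and increase $j$ by one. Otherwise the stage *fails*. In that case delete $z_j$ and decrease $j$ by one if $j\ge1$, and increase $R$ by one if $j=0$.

Work on the event that all sweeps end. By the Borel–Cantelli lemma, from some stage on no sound comparison discards the point near $\alpha$. For $k\ge|\alpha|$ the net contains a point $z^*$ within $\rho$ of $\alpha$. Since $3\eta D\le1/k$, condition (3) gives two facts.

(A) *Fix $j$. At all sufficiently late stages of depth $j$ whose search ball contains $\alpha$, some candidate passes.* Indeed $z^*$ is a candidate. The inputs in its comparisons are at distance between $5\rho$ and $11\rho$ from $\alpha$, so these comparisons are sound for large $k$.

(B) *Fix $\varepsilon>0$. At all sufficiently late stages, no candidate $z$ with $\max(\varepsilon,2^{-j-1})\le|z-\alpha|\le1/\varepsilon$ passes.* Indeed $|z-\alpha|\ge32\rho$, so $z$ is compared with $z^*$. The inputs are at distance between $\varepsilon/2$ and $2/\varepsilon$ from $\alpha$. For large $k$ this comparison is sound, and it discards $z$.

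We claim that the depth tends to inf inity. Otherwise let $j$ be the least depth visited infinitely often. Only finitely many stages of depth $j$ fail. For $j\ge1$ this follows from minimality, and for $j=0$ it follows from (A), because each failure increases $R$. Hence the search ball of depth $j$ is eventually constant.

By (B), each sufficiently late visit to depth $j$ appends a centre with $|z_{j+1}-\alpha|\le2^{-j-1}$. By (A), depth $j+1$ then never fails again, so depth $j$ is never revisited. This contradiction proves the claim.

Consequently each $z_j$ is eventually constant. At depth $i\ge1$ all candidates and inputs lie within $2^{1-i}$ of $z_i$. So for each $j\ge1$ all late inputs lie within $2^{2-j}$ of $z_j$. The inputs and the passing candidates therefore converge to a common limit. Infinitely many stages have a passing candidate, so (B) forces this limit to be $\alpha$. ∎

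(*b*) *Proof of Theorem* 2: (i) Suppose the integral in (8) is finite for some $e$. Put

$$v=\frac{\Sigma e}{e^T\Sigma e}-e,\qquad A=I+ve^T-ev^T.\tag{13}$$

Then $A(t)$ is locally bounded and $z^TAz=|z|^2$. Since $v^Te=0$, we also have $Ae=\Sigma e/(e^T\Sigma e)$. The functions $f^\pm(t,x)=A(t)(x\mp e)$ are admissible with roots $\pm e$, and

$$|\Sigma^{-1/2}(f^+-f^-)|^2=4\,|G^Te|^{-2}.$$

By Lemma 2 of the Appendix, the two output laws on $[0,\infty)$ are equivalent under any procedure. The input cannot converge almost surely to $e$ under one and to $-e$ under the other.

(ii) Put $k_0=0$ and $J_0=1$. Let $J_n$ be the least integer $J\ge J_{n-1}$ with $\log_2\chi_{k_{n-1}+4J}\le J$, and put $k_n=k_{n-1}+4J_n$. Minimality and induction give $J_n\le1+\log_2\chi_{k_n}=o(\sqrt{k_n})$. Since $k_n\le4nJ_n$, it follows that $J_n=o(n)$.

Take

$$\mathcal K_n=\{2^{-i}s_1:\ 0\le i<J_n\},\qquad r_n=2^{-J_n}/\sqrt N.$$

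Then (6) and (7) hold. Also $\tau_n\to\infty$, because $\omega_n\le s_N^{-2}$.

On the event (8), for $t\le T_{k_n}$ and every $e$, some $\kappa\in\mathcal K_n$ satisfies $\kappa/2\le|G^Te|\le\kappa$. Hence

$$\omega_n(t,e)\ge\frac1{4J_n|G(t)^Te|^2}.$$

The $4J_n$ rounds between $T_{k_{n-1}}$ and $T_{k_n}$ thus suffice for a sweep. By induction $\tau_n\le T_{k_n}<\infty$, and Theorem 1 applies. ∎

(*c*) *Proof of Theorem* 3: We use two roots on a horizontal line. Whenever the horizontal direction is quiet, the procedure will not yet know the height of that line accurately enough to place its input there.

Put $\rho_1=1$, $w_n=\rho_n/n^3$ and $\rho_{n+1}=w_n/32$. Then $\log(1/w_n)=O(n\log n)$. Divide time into slots of length $4$. In each slot let

$$G=I+(s-1)uu^T,\qquad u=(-\sin\vartheta,\cos\vartheta,0,\dots,0),\qquad u^\perp=(\cos\vartheta,\sin\vartheta,0,\dots,0).$$

The slots are grouped into blocks. Block $n$ begins with a *leading* slot, in which $\vartheta=0$ and $s=1/w_n$. It continues with at most $6w_n^{-3}$ *ordinary* slots, in which $s=w_n^{-3}$ and $\vartheta$ runs through a $w_n^3$-net of $[w_n/2,\pi-w_n/2]$.

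For every $e$, some slot of the block has $|u^Te|\le1/s$, and hence $|G^Te|\le2$. So the $n$-th round and the $n$-th sweep both end by the end of block $n$. Assertions (i) and (ii) follow, with $\chi_n=2w_n^{-3}$ and $r_n=w_n^3/(2\sqrt N)$.

For $a\in[0,1)$ put $\alpha^\pm=(\pm1,a,0,\dots,0)$ and $a_n=\rho_n\lfloor a/\rho_n\rfloor$. Note that $a_n$ determines $a_1,\dots,a_{n-1}$. Let $\psi:R\to[0,1]$ be Lipschitz, equal to $1$ on $[-2,2]$ and to $0$ outside $(-3,3)$. Define

$$\phi_d(z)=\mathrm{sgn}(z)\min\{1,(|z|-d)_+\},\qquad
F_{\beta,d}(x)=\psi\Big(\frac{u^T(x-\beta)}d\Big)\,\phi_d\big((u^\perp)^T(x-\beta)\big)\,u^\perp.$$

In the leading slot of block $n$ set

$$d=nw_n,\qquad F^\pm=F_{\alpha^\pm,d},\qquad F^0=0.$$

In its ordinary slots set $\beta^\pm=(\pm1,a_{n+1},0,\dots,0)$ and

$$d=\rho_{n+1},\qquad F^\pm=F^0=F_{\beta^+,d}+F_{\beta^-,d}.$$

Let $\Pi(z)=z/\max(1,|z|)$, and let $x''$ be $x$ with its first two coordinates replaced by zero. Finally put

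$$f^\pm=F^\pm+\frac4d\,\Pi\Big(\frac{u^T(x-\alpha^\pm)}d\Big)u+\Pi(x'')+\frac{\Pi(x-\alpha^\pm)}{1+t},\qquad f^0=F^0+\Pi(x'').\tag{14}$$

We check that $f^+$ is admissible; the case of $f^-$ is symmetric. Condition (1) is clear. In an ordinary slot $|\beta^+-\alpha^+|\le d$ and $|u^T(\beta^+-\beta^-)|\ge w_n/2=16d$. Thus $F_{\beta^-,d}$ vanishes where $|u^T(x-\alpha^+)|\le d$, and (2) follows.

Now take inner products with $x-\alpha^+$. The term $F_{\beta^-,d}$ contributes at least $-|\beta^--\alpha^+|\ge-3$. Every other term contributes a nonnegative amount. There are two cases.

- If $|u^T(x-\alpha^+)|\ge d$, the second term of (14) contributes at least $4$.
- If $|u^T(x-\alpha^+)|<d$, then $F^+$ contributes at least $|z|\min\{1,(|z|-2d)_+\}$, where $z=(u^\perp)^T(x-\alpha^+)$.

Since $d\to0$, these bounds and the third term of (14) give (3), for a given $\varepsilon$, in all but finitely many blocks. In the remaining blocks the last term of (14) gives it.

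Fix a procedure. Let $a$ be uniform on $[0,1)$, and run the system with response $f^0$. We have $G^{-1}u=u/s$ and $|G^{-1}z|\le|z|$, so

$$|G^{-1}(f^\pm-f^0)|^2\le\frac{48}{(ds)^2}+\frac3{(1+t)^2}+3\cdot1\{\text{leading slot},\ |x_2-a|<3nw_n\}.\tag{15}$$

The first term has integral $O(n^{-2}+w_n)$ over block $n$.

Until the end of the $n$-th leading slot, $f^0$ depends on $a$ only through $a_n$. Given $a_n$ and the output up to that time, $a$ is therefore uniform on an interval of length $\rho_n$. So the indicator in (15) has expectation at most $6nw_n/\rho_n=6/n^2$.

Hence the integral of (15) over $[0,\infty)$ has finite expectation. Fix a value of $a$ for which its conditional expectation is finite. By Lemma 2, the output law for $f^0$ is absolutely continuous with respect to the laws for both $f^+$ and $f^-$. A procedure that found the root would make the input converge to both $\alpha^+$ and $\alpha^-$ under $f^0$, which is impossible. ∎

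(*d*) *Proof of Theorem* 4: (i) Put $\sigma=\max(s_2,1/s_1)\le s_1$ and use the single level $\kappa=2\sigma$. We have $|G^Te|\le s_1|u^Te|+s_2$. Each unit interval contains a zero of $u^Te$, and hence a subinterval of length at least $c\sigma/s_1$ on which $|G^Te|\le\kappa$.

Write $H(T)=\int_0^T(1+s_1s_2)^{-1}dt$. Since $s_1\sigma=\max(s_1s_2,1)$, we obtain

$$\int_t^{t+1}\omega_n(s,e)\,ds\ge c'\,\big(H(t+1)-H(t)\big),$$

with $c'>0$ independent of $t$ and $e$. By (10), $H(\infty)=\infty$. So all sweeps end, and $H(\tau_n)\le C_1n$ for a constant $C_1$. Also $\tau_n\to\infty$, because $\kappa^{-2}$ is locally bounded.

Condition (6) holds with $r_n=N^{-1/2}(2+\sup_{t\le\tau_n}s_1)^{-2}$. For $n=\lfloor H(T)/C_1\rfloor$ we have $\tau_n\le T$, so (10) implies (7). Theorem 1 applies.

(ii) Let $Z$ be standard normal in $R^N$. Then

$$E\frac1{|G^TZ|^2+s_N^2}
\le\int_0^\infty\frac{\exp(-\lambda s_N^2)\,d\lambda}{(2\lambda s_1^2)^{1/2}(1+2\lambda s_2^2)^{1/2}}
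\le\frac{2+\log(s_2/s_N)}{s_1s_2},$$

as one sees by splitting the integral at $\lambda=s_2^{-2}$. For $e=Z/|Z|$ we have $|G^TZ|^2+s_N^2\le(1+|Z|^2)|G^Te|^2$. By Fubini's theorem the integral in (8) is finite for almost every $e$. Now use Theorem 2(i).

(iii) Put $\Phi(T,t)=\exp(-\int_t^Tg)$. The error $x(T)-\alpha$ is Gaussian, with mean $\Phi(T,0)(x(0)-\alpha)$ and total variance $V(T)=\int_0^T\Phi(T,t)^2g^2\|G\|^2dt$. Convergence requires $\Phi(T,0)\to0$ and $V(T)\to0$. This contradicts

$$(1-\Phi(T,0))^2=\Big(\int_0^T\Phi(T,t)\,g\,dt\Big)^2\le V(T)\int_0^\infty s_1^{-2}dt.\qquad∎$$

(*e*) *Proof of Proposition* 1: Rescaling the input, we may take $D=1$. Put

$$\gamma=\eta/400,\qquad c_0=\eta^2/(1600N),\qquad h=r\rho.$$

Choose finite sets $\Gamma\subset B(z,\rho)$ and $\Gamma'\subset B(z',\rho)$ such that every point of either ball is within $\ell^1$-distance $c_0h$ of the corresponding set. Each can be taken to have at most $(3\sqrt N/(c_0r))^N$ points.

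Give each $c\in\Gamma\cup\Gamma'$ its $2N$ *vertices* $v$, obtained by adding $\pm h$ to one coordinate of $c$. They are needed because $f$ has no known bound, so $\alpha$ cannot simply be replaced by a nearby point.

Each $c$ carries a weight $W(c)$, initially $1/|\Gamma|$ on $\Gamma$ and $1/|\Gamma'|$ on $\Gamma'$. Let $U$ and $U'$ be the total weights of the two sets. Weights change only at the ends of sweeps.

*The loop during one sweep.* Let $\mu=W/U$ on $\Gamma$ and $\mu'=W/U'$ on $\Gamma'$. Put $\pi_{cv}=\mu(c)/(4N)$ for $c\in\Gamma$ and $\pi_{cv}=\mu'(c)/(4N)$ for $c\in\Gamma'$, so that $\sum\pi_{cv}=1$.

Each pair $(c,v)$ has a factor $\xi_{cv}$, equal to $1$ at the start of the sweep. The point $c$ is *active* until one of its factors reaches $1/2$ or $2$. All its factors are then frozen for the rest of the sweep.

At time $t$, for a level $\kappa$ and a point $\bar c\in\Gamma$, let $S\subset\Gamma$ and $S'\subset\Gamma'$ consist of the active points $c$ with $|G^T(c-\bar c)|\le4\kappa$. Put $q=\min(\mu(S),\mu'(S'))$. Select $\kappa$ and $\bar c$ to maximize $q/\kappa^2$, breaking ties in a fixed order, and put $\lambda=\gamma q/\kappa^2$.

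If $q=0$, use the input $x=p$ and leave the factors unchanged. Otherwise define

$$Z_S=\sum_{c\in S,\,v}\pi_{cv}\xi_{cv},\qquad x_S=Z_S^{-1}\sum_{c\in S,\,v}\pi_{cv}\xi_{cv}\,v,$$

and similarly for $S'$. Let $g_c=(1-\theta)\lambda/Z_S$ on $S$, $g_c=\theta\lambda/Z_{S'}$ on $S'$, and $g_c=0$ elsewhere. The loop is

$$x=(1-\theta)x_S+\theta x_{S'},\qquad d\xi_{cv}=g_c\,\xi_{cv}\,\big[(x-v)^Tdy-\eta\,dt\big].\tag{16}$$

Clearly $|x-p|\le\rho+h\le2\rho$.

Between the finitely many freezing times, the selection does not depend on $\xi$. On the cube $1/2\le\xi_{cv}\le2$, the input is uniformly Lipschitz in $\xi$. The coefficients in (16) are bounded and Lipschitz with constant $\ell(t)=\text{const}\cdot\sum_\kappa\kappa(t)^{-2}$. Since $\kappa\ge r\|G\|$, both $\ell$ and $\ell^2\|G\|^2$ are locally integrable. Lemma 1 of the Appendix, applied between successive freezing times, shows that the loop has a unique solution and that it is adapted to the output.

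Every vertex of a point in $S\cup S'$ satisfies $|G^T(v-\bar c)|\le5\kappa$, and $x$ is a convex combination of such vertices. Moreover $Z_S,Z_{S'}\ge q/4$, so $g_c\le4\gamma/\kappa^2$. Consequently

$$g_c\,|G^T(x-v)|^2\le400\gamma=\eta\tag{17}$$

for every $c$ and every $v$ in the convex hull of its vertices.

At the end of the sweep multiply $W(c)$ by

$$\Psi(c)=\frac1{2N}\sum_v\sqrt{\xi_{cv}}.\tag{18}$$

After $n$ sweeps discard $z$ if $U\le U'$, and $z'$ otherwise.

*One of the totals becomes small.* The definitions give

$$\sum\pi_{cv}\xi_{cv}g_c=\lambda,\qquad
\sum\pi_{cv}\xi_{cv}g_c(x-v)=\lambda\big[(1-\theta)(x-x_S)+\theta(x-x_{S'})\big]=0.$$

The output therefore cancels from the sum of the equations (16):

$$d\sum\pi_{cv}\xi_{cv}=-\eta\lambda\,dt.\tag{19}$$

We need a lower bound on $\lambda$. Fix $t$ and a level $\kappa$, and let $q_\kappa$ be the maximum of $q$ over $\bar c$. For the moment restrict $\mu,\mu'$ to active points, and let $B_t$ denote balls in the seminorm $|G(t)^T\cdot|$.

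Call an active pair $(c,c')\in\Gamma\times\Gamma'$ *close* if $|G^T(c-c')|\le2\kappa$. For a close pair, both $B_t(c,2\kappa)$ and $B_t(c',2\kappa)$ lie in $B_t(c,4\kappa)$. Hence

$$\mu'(B_t(c,2\kappa))\le q_\kappa\quad\text{or}\quad\mu(B_t(c',2\kappa))\le q_\kappa.$$

Summing first over $c'$, the close pairs of the first kind have $\mu\times\mu'$-mass at most $q_\kappa$. Summing first over $c$, so do those of the second kind.

Put $e_{cc'}=(c-c')/|c-c'|$. Since $|c-c'|\le2$, an active pair is close whenever $|G^Te_{cc'}|\le\kappa$. A maximum over levels is at least their average, so

$$\lambda(t)\ge\frac\gamma2\sum_{c,c'\text{ active}}\mu(c)\mu'(c')\,\omega(t,e_{cc'}),$$

where $\omega$ is the function in (5) for the current sweep.

Let $a$ and $a'$ be the $\mu$-mass and $\mu'$-mass of the points still active at the end of the sweep. These points were active throughout, so (5) gives $\int\lambda\,dt\ge\gamma aa'/2$. Each frozen point has a vertex with $(1-\sqrt{\xi_{cv}})^2>1/12$. Using (19) and the identity $1-\sqrt\xi=\frac12(1-\xi)+\frac12(1-\sqrt\xi)^2$, we find

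$$1-\sum\pi_{cv}\sqrt{\xi_{cv}}\ \ge\ \frac{\eta^2aa'}{1600}+\frac{2-a-a'}{96N}\ \ge\ c_0,\tag{20}$$

because $aa'+2-a-a'\ge1$. This is the purpose of the square root in (18): a large $f$ can freeze the factors quickly, but freezing also costs weight.

The sum in (20) is the arithmetic mean of the two numbers by which $U$ and $U'$ are multiplied. So each sweep multiplies $UU'$ by at most $(1-c_0)^2$. After $n$ sweeps, whatever $f$ is,

$$\min(U,U')\le\exp(-c_0n).\tag{21}$$

*The total belonging to the root stays large.* Suppose $|\alpha-z|\le\rho$; the other case is identical. Choose $c\in\Gamma$ with $\|\alpha-c\|_1\le c_0h$. Give the two vertices in coordinate $i$ the coefficients

$$p_v=\frac1{2N}\pm\frac{\alpha_i-c_i}{2h}.$$

Then $p_v\ge0$, $\sum p_v=1$, $\sum p_vv=\alpha$, and $\sum|p_v-1/(2N)|\le c_0$. Since $|\log\xi_{cv}|\le\log2$, concavity of the logarithm gives

$$\log\Psi(c)\ge\frac12\sum_vp_v\log\xi_{cv}-\frac{c_0}2.\tag{22}$$

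Let $L=\int g_c(x-\alpha)^TG\,db$, the integral running from the start of the comparison. By (17), $d\langle L\rangle\le\eta g_c\,dt$. Ito's formula, (17) and (12) give, within each sweep,

$$d\sum_vp_v\log\xi_{cv}\ \ge\ g_c(x-\alpha)^Tdy-\tfrac32\eta g_c\,dt\ \ge\ dL+d\langle L\rangle.\tag{23}$$

The process $\exp(-2L-2\langle L\rangle)$ is a positive local martingale. So with conditional probability at least $1-\delta$ we have $L+\langle L\rangle\ge-\frac12\log(1/\delta)$ throughout. On this event, summing (22) and (23) over the sweeps yields

$$\log U\ge\log W(c)\ge-\log|\Gamma|-\tfrac12c_0n-\tfrac14\log(1/\delta).$$

For a suitable $C_N$ in (11), the right side exceeds $-c_0n$. By (21), $U>U'$, and $z$ is not discarded. ∎

## 4. Concluding remarks

1. We have not obtained a criterion valid for every $G$. Between the growth rates in (9) and Theorem 3 the question is open. So is the line $a_1+a_2=1$, $a_1>a_2$, for rotating noise.

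2. The impossibility proofs in Theorems 2 and 3 use the freedom, granted in ref. 12, for $f$ to vary with time and for $K_T$ to be unbounded. They say nothing about a time-invariant $f$.

3. The number of factors in (16) is exponential in $N$. No claim of computational efficiency is made.

4. Proposition 1 also gives a rate of convergence.

**Theorem 5:** Consider the admissible $f$ with $|\alpha|\le1$ and $(x-\alpha)^Tf(t,x)\ge m|x-\alpha|^2$, where $m\in(0,1]$ is known. Let $\varepsilon,\delta,r\in(0,1/2]$. Suppose all sweeps end and their levels are at least $r\|G\|$. Then some procedure locates $\alpha$ to within $\varepsilon$, with probability at least $1-\delta$, in

$$C_N'\,(m\varepsilon)^{-2}\log\frac1{rm\varepsilon\delta}$$

sweeps. Conversely, for non-random regular $G$, doing so by time $T$ with $\delta=1/4$ for all these $f$ requires

$$\min_e\int_0^T|G^Te|^{-2}dt\ge(4m\varepsilon)^{-2}.$$

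*Proof:* Run the depths $j=0,\dots,\lceil\log_2(1/\varepsilon)\rceil-1$ of section 3(*a*) once each. Use a net lying inside the search ball, of size depending only on $N$, and take $\eta=m2^{-j}/1000$. Divide $\delta$ equally among the comparisons.

If the search ball contains $\alpha$, every comparison involving $z^*$ has its inputs at distance at least $5\rho$ from $\alpha$. It is sound, because $25m\rho^2\ge3\eta D$. Barring an error, $z^*$ passes, and every passing candidate is within $17\rho<2^{-j-1}$ of $\alpha$. Summing (11) proves the first assertion.

For the converse take $f^\pm=mA(t)(x\mp2\varepsilon e)$, with $A$ from (13). The two output laws on $[0,T]$ must differ by at least $1/2$ in total variation. By Pinsker's inequality their relative entropy is at least $1/2$. By Lemma 2 it equals $8m^2\varepsilon^2\int_0^T|G^Te|^{-2}dt$. ∎

For example, take rotating noise in the plane with constant amplitudes $s_1\ge s_2\ge1$. A sweep lasts $O(s_1s_2)$ by section 3(*d*), and the mean of $|G^Te|^{-2}$ over the circle is $1/(s_1s_2)$. The optimal time is therefore of order $s_1s_2/(m\varepsilon)^2$, up to a logarithmic factor. In this sense the effective noise variance is $\sqrt{\det\Sigma}$, where the Robbins–Monro loop sees $\mathrm{Tr}\,\Sigma$.

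## Appendix

Two standard facts were used above. We record them in the forms required.

**Lemma 1:** Let $f$ satisfy (1) and (2). Let $X(t,\xi)$, $H(t,\xi)$ and $k(t,\xi)$ be predictable coefficients determined by the quadratic variation of $y$ and by the output before a starting time, which is a stopping time of the output. Suppose that $X$ is uniformly bounded and uniformly Lipschitz in $\xi$. Suppose that $H$ and $k$ are bounded and Lipschitz in $\xi$ with a predictable constant $\ell(t)$, where $\ell+\ell^2\|G\|^2$ is almost surely locally integrable. Then, for an initial value determined by the past output, the system consisting of (4) and

$$x=X(t,\xi),\qquad d\xi=H(t,\xi)\,dy+k(t,\xi)\,dt\tag{24}$$

has a unique solution, and $\xi$ is adapted to the augmented filtration of $y$.

*Proof:* The quadratic variation of $y$ is $\int\Sigma\,dt$, whatever the input. Substituting (4) into (24) therefore gives an Ito equation with given predictable coefficients. On $[0,T]$ its drift has Lipschitz constant $O(\ell)$ and its diffusion coefficient has Lipschitz constant $O(\ell\|G\|)$. Stop the clock $t+\int(\ell+\ell^2\|G\|^2)\,dt$ at a fixed value. In this clock the usual Picard and Gronwall estimates give existence and uniqueness. Then let the stopping value increase.

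Now regard the resulting $y$ as given. It is a continuous semimartingale with locally bounded drift, so the same estimates apply to the second equation of (24), driven by $y$. Its Picard iterates are adapted to the filtration of $y$. They converge to its unique solution, which is $\xi$. ∎

In section 3(*e*) the coefficients are first extended beyond the cube by composing them with the nearest-point projection.

**Lemma 2:** Let $G$ be non-random and regular, and fix a procedure. Let $f$ and $f^0$ be locally bounded Borel functions, with $f-f^0$ bounded on $[0,T]\times R^N$ for each $T$. Suppose the loop for $f$ has a solution with output law $P$. Then the loop for $f^0$ has a weak solution, whose law $P^0$ is unique. The relative entropy of $P^0$ with respect to $P$ on $[0,T]$ is

$$\frac12E^0\int_0^T\big|\Sigma^{-1/2}(f-f^0)(t,x(t))\big|^2dt.\tag{25}$$

If (25) is bounded in $T$, then $P^0\ll P$ on $[0,\infty)$.

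*Proof:* Pass to the equivalent output $\int\Sigma^{-1/2}dy$, which has unit noise. Its drift is almost surely locally square integrable, because the input is locally bounded. Existence, uniqueness in law and (25) then follow from Girsanov's theorem (ref. 9, Chapters 6 and 7). If (25) is bounded, the density martingale is bounded in $L\log L$ under $P$. It is therefore uniformly integrable, and its limit is the density on $[0,\infty)$. ∎
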